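# A Whitney Theorem for Line Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the line graph is known to be strictly weaker than the Weisfeiler-Leman (WL) test, but the gap has so far been exhibited only by examples. In this paper we determine it exactly. We list, up to WL-equivalence, all pairs of connected graphs that WL distinguishes and the Line Weisfeiler-Leman test (`lwl`) does not. Apart from exchanging the two labels of a bipartite graph, they come from three explicit families of grid-like point sets, and every pair of members with the same rational parameters is realised by graphs. The list follows from a structure theorem for equitable partitions of line graphs with any number of classes. We also show that the gap vanishes, both for graphs and for individual edges, once a connected graph carries three different node labels, and that two labels do not suffice. In particular, when the two target nodes of a link prediction task are labelled individually, sufficiently deep line graph networks separate exactly the same links as node-based networks with an edge decoder.

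## 1 Introduction

A message passing neural network on the line graph (LG-MPNN) turns link prediction into node classification [1]. Whitney's theorem suggests that this costs nothing: a connected graph is determined by its line graph, except that $K_3$ and $K_{1,3}$ share one [2]. However, a network sees only as much of the line graph as the WL test does.

De Schouwer [3] showed that LG-MPNNs have exactly the power of `lwl`, the WL test run on the line graph, and that `lwl` is strictly weaker than WL followed by an edge decoder (`wl-ed`). This led to the hypothesis that node-based networks are the more expressive link predictors, on which the experiments of [3] were inconclusive. To interpret the separation, one has to know on which inputs it occurs. In other words, one needs Whitney's theorem with isomorphism replaced by WL-equivalence.

We prove this theorem. There are infinitely many exceptions, and on some of them `lwl` finds exponentially fewer colour classes than WL. Nevertheless, they can all be written down (Theorems 3 and 4). They are so constrained that three node labels exclude them, as does an edge whose neighbourhood misses two other colours (Theorem 5). The labelled subgraphs used in the experiments of [3] are therefore never exceptions (Corollary 6).

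## 2 Related Work

**Line Graph Neural Networks** The closest works are [3] and Yang [4]. Both show that WL-equivalence passes from graphs to their line graphs, and both refute the converse by an example. Yang's example consists of two connected graphs of equal order, and Section 5 locates it in our list. Neither work describes the set of all counterexamples.

**Higher-Order Tests** Yang and Huang [5] studied line graphs of graphs that are hard for higher-order tests. Yang [4] proved an analogue of Whitney's theorem for the folklore 2-WL test, where $K_3$ and $K_{1,3}$ remain the only exception. That proof also counts the edges of each colour at a node, but it relies on a matrix algebra that message passing does not provide. Kunisky and Sawczuk [6] determined how much WL-equivalence is needed in the other direction, from graphs to line graphs.

**Equitable Partitions** Khoroshilova [7] described the equitable partitions of line graphs with two classes. Theorem 2 allows any number of classes. Two of our tools are familiar from elsewhere. The construction of a graph from a degree matrix is standard [8]. Lemma 12 interpolates polynomials that satisfy divisibility conditions along the edges of a graph, as is done in GKM theory [9].

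## 3 Background

**Graphs** Graphs are finite, simple and undirected, have no isolated nodes, and carry a *label* on each node. We reserve the word *colour* for the output of a test. In the line graph $L(G)$, the node $uv$ is labelled with the set of the labels of $u$ and $v$. A graph is *alternating* if it has exactly two labels and every edge joins nodes with different labels. The line graph of an alternating graph does not change when the two labels are exchanged.

**The Tests** The WL test repeatedly replaces the colour of a node by its old colour together with the multiset of its neighbours' colours, starting from the labels. We write `wl` for the stable colouring. Following [3], `lwl` is `wl` applied to $L(G)$, and `wl-ed` gives the edge $uv$ the colour $\{\mathtt{wl}(u),\mathtt{wl}(v)\}$. Two graphs are compared by running a test on their disjoint union. The test *distinguishes* them if their multisets of colours differ.

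**Known Facts** A partition of the nodes is *equitable* if any two nodes of one class have equally many neighbours in every class. We use the following facts.

- The colouring `wl` is the coarsest equitable partition that refines the labels (see [10]).
- The colouring `wl-ed` refines `lwl` [3, Lemma 6].
- MPNNs are bounded by `wl` and attain it on any finite set of inputs [11, 12]. The same therefore holds for LG-MPNNs and `lwl` [3].

## 4 Theory

We first translate the problem into one about finite sets of vectors. Next, we classify these sets and deduce the list of exceptions. Finally, we give conditions under which nothing is lost. The longer proofs are in the Appendices.

### 4.1 A connection between edge colourings and point reflections

Let $C$ be the set of `lwl` colours of a graph. The *profile* $f(u)\in\mathbb N^C$ of a node counts its incident edges of each colour. If $uv$ has colour $c$, then

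$$f(u)+f(v)=g_c, \tag{1}$$

where $g_c$ depends only on $c$. Indeed, writing $e_c$ for the unit vector, $f(u)+f(v)-2e_c$ counts the neighbours of $uv$ in the line graph by colour. Crossing an edge of colour $c$ thus reflects the profile in the point $g_c/2$.

A *profile system* consists of a finite set $C$ of colours, a finite set $T\subset\mathbb R_{\ge0}^C\setminus\{0\}$ of points, pairwise distinct vectors $g_c=(g_{cd})_{d\in C}$, and weights $\mu:T\to\mathbb R_{>0}$. With $T_c=\{x\in T: x_c>0\}$ and $\sigma_cx=g_c-x$, we require:

- **(P1)** $T_c$ is non-empty and $\sigma_c(T_c)=T_c$.
- **(P2)** $\mu(x)\,x_c=\mu(\sigma_cx)\,(\sigma_cx)_c$ for all $x\in T_c$.
- **(P3)** Call distinct colours *adjacent*, written $c\sim d$, if $T_c\cap T_d\ne\emptyset$. The resulting graph on $C$ is connected.

A *$c$-edge* is a set $\{x,\sigma_cx\}$ with $x\in T_c$; its two ends may coincide. The *orbits* are the connected components of $T$ under these edges. The system is *rigid* if it has only one $c$-edge for each $c$, or equivalently if $|T_c|\le2$ for all $c$. Multiplying each coordinate by a positive constant gives another profile system, which we call a *rescaling*.

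**Lemma 1.** *Let $G$ and $H$ be connected graphs that share an `lwl` colour. Then they have the same set of `lwl` colours, and their profiles form a profile system in which the profile sets $T(G)$ and $T(H)$ are orbits. If $G$ is not alternating, then moreover:*

*(a) Two nodes have the same `wl` colour if and only if they have the same profile.*

*(b) `lwl` and `wl-ed` induce the same partition on $G\sqcup H$ if and only if the system is rigid.*

*(c) If $|E(G)|=|E(H)|$, then `lwl` does not distinguish $G$ and $H$, and `wl` distinguishes them if and only if $T(G)\neq T(H)$.*

*Proof.* The colour of an edge determines the colours of its neighbours, so connectivity gives equal colour sets and (P3). Equation (1) gives (P1) and shows that $T(G)$ and $T(H)$ are orbits. Let $\mu(x)$ be the number of nodes with profile $x$. Counting edges in two ways gives (P2).

Suppose that $g_c=g_d$ with $c\ne d$. A node with $x_c>0=x_d$ would have a neighbour incident to $g_{cd}=g_{dd}$ edges of colour $d$, which contradicts (1) for any of those edges. By symmetry, the edges of colours $c$ and $d$ cover the same nodes, so they have the same label. Merging the two colours then gives a coarser equitable partition that refines the labels, a contradiction.

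(a) The partition of the nodes by label and profile is equitable by (1), so it refines `wl`. Conversely, `wl` determines the profile because `wl-ed` refines `lwl`. It remains to show that the profile determines the label. Suppose that $u,u'$ have equal profiles and labels $p\ne q$. Then every edge at $u$ or $u'$ has label $\{p,q\}$. Each neighbour of $u$ has the same profile as some neighbour of $u'$ and the opposite label. By connectivity every colour has label $\{p,q\}$, so $G$ is alternating.

(b) By (a), the `wl-ed` colours are the edges of the system.

(c) The numbers $m_c$ of edges of each colour satisfy $m_cg_{cd}=m_dg_{dc}$, so by (P3) they are determined by their sum. If $T(G)=T(H)$, the numbers of nodes with each profile in $G$ and $H$ are proportional by (P2), and hence equal. Now apply (a). □

On alternating graphs `lwl` ignores the labels, so the results below apply to the underlying unlabelled graphs. If $T(G)=T(H)$, exchange the labels of $H$ if necessary so that some pair (label, profile) occurs in both graphs. The proof of (c) then applies to these pairs. Hence the exchange of labels is the only further exception.

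### 4.2 The exceptions

We call the vectors $g_c$, and their system, *uniform* if, after a rescaling, $C$ splits into *blocks* of size one or two such that

$$g_c=\begin{cases}\mathbf 1+s_ce_c&\text{for a singleton }\{c\},\\ \mathbf 1+s_c(e_c-e_{c'})&\text{for a pair }\{c,c'\},\text{ where }s_c=s_{c'}>0.\end{cases}\tag{2}$$

In particular, all edges whose colour lies outside the block of $d$ have the same number of neighbours of colour $d$. Every system with at most two colours is uniform without pairs, and we allow pairs only when $|C|\ge3$.

**Theorem 2.** *In a profile system that is not rigid, every colour is adjacent to all other colours but at most one. Moreover, the system is uniform, or it has three or four colours and consists of a single orbit.*

The orbits of uniform systems can be listed. Write $n_c=1/s_c$ when $s_c\ne0$.

**Theorem 3.** *Let $g_c$ be distinct vectors of the form (2). The orbits of profile systems with these vectors are exactly the following sets.*

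1. ***Levels.*** *There are no pairs and all $s_c$ are positive. Put $J_k=\{j\in\mathbb N^C:\sum_c j_c=k,\ j_c<n_c+1\text{ for all }c\}$. Let $k\ge1$ be such that $J_k\ne\emptyset$, and $k<n_c+1$ whenever $n_c\notin\mathbb Z$. The orbit is*
$$\{(s_cj_c)_c: j\in J_k\}\cup\{(1-s_ci_c)_c: i\in J_{k-1}\}.$$

2. ***Shifted grids.*** *There are no pairs, and there is a colour $o$ such that $n_c$ is a positive integer for all $c\ne o$. Let $P$ consist of the points with $x_c=j_c/n_c$ for $c\ne o$ and $x_o=\theta-s_o\sum_{c\ne o}j_c$, where $j_c\in\{0,\dots,n_c\}$. Here $\theta$ is any number for which $0<x_o<1+s_o$ on $P$. The orbit is $P\cup\sigma_oP$.*

3. ***Grids and half-grids.*** *There is a pair, and every $n_c$ is a positive integer, except that one singleton $o$ may have $s_o=0$. Let $\Gamma$ consist of the points with $x_c\in\{0,1/n_c,\dots,1\}$ for $c\ne o$, with $x_c+x_{c'}=1$ for each pair, and with $x_o=1/2$. Choose one colour from each block other than $\{o\}$, and put $N=\sum n_c$ and $h(x)=\sum n_cx_c$, summing over the chosen colours. If $o$ is absent and $N$ is odd, the orbits are the two halves of $\Gamma$ on which $h$ is even and odd. Otherwise $\Gamma$ is the only orbit.*

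Together these give the analogue of Whitney's theorem.

**Theorem 4.** *Let $G$ and $H$ be connected, non-alternating graphs that `lwl` does not distinguish. Then `wl` distinguishes them if and only if their vectors $g_c$ are uniform and, after rescaling, $T(G)$ and $T(H)$ are two different sets from Theorem 3.*

*Conversely, any two different sets from Theorem 3 that have rational coordinates and belong to the same vectors $g_c$ arise in this way from two connected unlabelled graphs.*

*Proof.* By Lemma 1(c), `wl` distinguishes the graphs exactly when $T(G)\ne T(H)$. In that case the system has two orbits, each with an edge of every colour, so it is not rigid. It is uniform by Theorem 2, and Theorem 3 lists its orbits.

For the converse, rescale so that all coordinates are even integers and the sums $\sum_d g_{cd}$ are pairwise distinct. This is possible because the $g_c$ are distinct. By (P2), the weights on each orbit can be taken to be large even integers. Replace each point $x$ by $\mu(x)$ nodes. For each $c$-edge $\{x,y\}$, insert a bipartite graph with degrees $x_c$ and $y_c$ if $x\ne y$, and an $x_c$-regular graph if $x=y$. The result is simple, since $x+y$ determines $c$.

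Keep one connected component for each of the two orbits. Each contains a cycle, so it has connected covers with any number of sheets. We may therefore assume that both have the same number of edges. The constructed edge colouring is equitable on the line graph, and different colours have different degrees there. Hence it equals `lwl`, and Lemma 1(c) applies. □

### 4.3 Connection to link prediction

**Theorem 5.** *Let $G$ be a connected, non-alternating graph that satisfies one of the following conditions.*

*(a) $G$ has at least three node labels.*

*(b) For some edge, there are two `lwl` colours of $G$ that occur neither on it nor on an adjacent edge. This holds whenever $G$ has maximum degree $\Delta$ and more than $2\Delta$ `lwl` colours.*

*Then, for every graph $H$, an edge of $G$ and an edge of $G\sqcup H$ have the same `lwl` colour if and only if they have the same `wl-ed` colour. Moreover, `lwl` distinguishes $G$ from $H$ if and only if `wl` does.*

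Link predictors usually mark the target nodes [13]. In [3], the two targets are joined by an edge and every node is labelled with its distance to each of them. This gives each target a label of its own.

**Corollary 6.** *Consider graphs with a target edge whose two ends carry different labels that occur nowhere else in the graph. Then `lwl` and `wl-ed` separate the same target edges. On any finite set of such inputs, sufficiently deep LG-MPNNs and MPNNs with an edge decoder therefore have the same separating power.*

*Proof.* Only the component of the target edge matters. It is either a single edge, which `lwl` recognises together with its labels, or it has at least three labels. □

## 5 Examples

We give the examples in their original integer scaling.

**Whitney's Pair** For one colour with $g=(D)$, the orbits are the shifted grids $\{p,D-p\}$. They describe regular and biregular graphs with the same degree sum along edges. For $D=4$, the orbits $\{2\}$ and $\{1,3\}$ are those of $K_3$ and $K_{1,3}$.

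**Two Levels** Take $g_1=(3,3)$ and $g_2=(2,5)$, so that $n=(2,3/2)$. The two admissible levels are

$$\{(1,0),(0,2),(2,3)\}\quad\text{and}\quad\{(2,0),(1,2),(0,4),(1,3),(2,1)\}.$$

Thus `lwl` confuses a graph with degrees $1,2,5$ and a graph with degrees $2,3,4$.

**Yang's Pair** The example of [4, Proposition 3] has vectors $(2,2,0)$, $(1,3,2)$ and $(0,2,4)$. Dividing the coordinates by $(1,2,2)$ gives a pair with $n=1$ and a singleton with $n=2$. Since $N=3$, there are exactly two orbits. Now label each node according to whether it meets an edge of the first colour. The graphs are not alternating, and the label of an edge is a function of its colour, so `lwl` still confuses them. Hence two labels do not suffice in Theorem 5(a).

**Exponential Loss** Take an odd number $r\ge3$ of pairs, all with $n=1$. The orbits are the two halves of the $r$-cube. Theorem 4 gives two graphs that `lwl` confuses, each with $2r$ `lwl` colours and $2^{r-1}$ `wl` colours.

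**A Small Non-Uniform System** The vectors $(4,1,1)$, $(2,2,0)$ and $(5,0,2)$ admit the orbit

$$\{(0,1,0),(1,1,0),(2,1,0),(2,0,1),(3,0,1)\}.$$

It is neither rigid nor uniform, so the last alternative of Theorem 2 is needed. Such systems make `lwl` merge edges within a graph, but they never make it confuse two graphs that `wl` distinguishes.

## 6 Outlook and Conclusion

We have determined all pairs of connected graphs on which line graph message passing falls short of the WL test. The loss can be exponential, but it requires at most two node labels and an almost complete pattern of adjacencies between edge colours. It does not occur in link prediction with individually labelled targets.

Our results concern stable colourings. They do not say that an LG-MPNN matches a node-based network of the same depth or width, so they do not exclude a difference between the two-layer models compared in [3]. Bounding the additional depth is a natural next step. Another is to allow arbitrary edge attributes, for which the vectors $g_c$ need no longer be distinct.

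## A Proof of Theorem 2

We first treat non-adjacent colours (Lemma 7) and collinear vectors $g_c$ (Lemmas 8–10). The main step is an identity between second moments, which forces uniformity once four colours are pairwise adjacent (Lemmas 11–13). Lemmas 14 and 15 cover the remaining small systems.

By (P2), the measure $\mu(x)x_c$ is invariant under $\sigma_c$, so its barycentre is $g_c/2$. Rescale so that $\sum_x\mu(x)x_c=1$ for all $c$. Then

$$g_{cd}=2\sum_{x\in T}\mu(x)x_cx_d=g_{dc}.\tag{3}$$

We use the following consequences of the definitions throughout.

- **(F1)** If $x\in T_c$, then $x_d\le g_{cd}$ for all $d$, and $x_c<g_{cc}$.
- **(F2)** For $c\ne d$, we have $c\sim d$ if and only if $g_{cd}>0$, and then every $c$-edge has an end in $T_d$. Hence every orbit meets every $T_c$ and is itself a profile system.
- **(F3)** If $c\ne d$, then $T_c\ne T_d$, because a finite set has at most one centre of symmetry. By (3), $g_{cc}+g_{dd}>2g_{cd}$.
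- **(F4)** If $x\in T_a$ and $x_b<g_{ab}$, then $x+g_b-g_a=\sigma_b\sigma_ax$ lies in $T_b$ and in the orbit of $x$.
- **(F5)** If $\sum v_cg_c=0$, then (3) gives $\sum v_cx_c=0$ on $T$, and summing against $\mu$ gives $\sum v_c=0$. In particular, three non-collinear vectors $g_c$ are linearly independent.

Call $c$ *flat* if $x_c$ is constant on $T_c$ and every $d$-edge with $d\sim c$ has exactly one end in $T_c$. In that case $g_{dc}=g_{cc}/2$ for all $d\sim c$.

**Lemma 7.** *Let $c,c'$ be distinct non-adjacent colours of a non-rigid system. Then $T=T_c\sqcup T_{c'}$, every other colour is adjacent to both, and both are flat. Moreover, some common neighbour $b$ has $|T_b|\ge3$.*

*Proof.* If $b$ is a common neighbour of two distinct non-adjacent colours $a,a'$, then every $b$-edge has one end in $T_a$ and the other in $T_{a'}$. Therefore

$$T_b\cap T_a=T_b\setminus T_{a'},\qquad |T_b|=2|T_b\cap T_a|,\qquad x_a=g_{ba}\text{ on }T_b\cap T_a.\tag{4}$$

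Call a non-adjacent pair *thick* if it has a common neighbour $b$ with $|T_b|\ge3$. Suppose first that $c,c'$ is thick. Choose distinct points $y,y'$ in $Y=T_b\cap T_c$, and a coordinate $d$ in which they differ. By (4), $d\notin\{c,c'\}$. The points $\sigma_by,\sigma_by'\in T_{c'}$ also differ in coordinate $d$, so $d$ is adjacent to both $c$ and $c'$. Likewise, $T_d$ meets both $Y$ and $\sigma_cY$.

Let $a$ be either $c$ or a neighbour of $c$ that is not adjacent to $c'$. We claim that $x_a$ is a positive constant on $T_c$.

Suppose that $a\not\sim b$. Then $c$ is a common neighbour of $a$ and $b$, so $\sigma_cY\subseteq T_a$, and hence $d\sim a$. By (4), $T_d\cap T_a=T_d\setminus T_{c'}=T_d\cap T_c$. This set meets $Y\subseteq T_b$, which contradicts $a\not\sim b$.

Thus $a\sim b$, and (4) shows that $T_b\cap T_a=Y$ and that $x_a$ is a positive constant on $Y$. It is then also constant on $\sigma_cY$. Again $d\sim a$, and $x_a$ is constant on $T_d\cap T_a=T_d\cap T_c$, which meets both $Y$ and $\sigma_cY$. Since $T_c=Y\cup\sigma_cY$, the claim follows.

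If $a\ne c$, the claim gives $T_c\subseteq T_a$. The pair $a,c'$ is also thick, so the same argument gives $T_a\subseteq T_c$, contradicting (F3). Hence every neighbour of $c$ is adjacent to $c'$, and vice versa. Each common neighbour $d$ has $T_d\subseteq T_c\cup T_{c'}$, so by (P3) there are no further colours. The claim for $a=c$, together with (4), gives flatness. This proves the lemma for thick pairs.

Finally, take $b$ with $|T_b|\ge3$. If $b$ is adjacent to all other colours, every non-adjacent pair is thick. Otherwise, take $b'$ at distance two from $b$, with common neighbour $d$. By (F2) and (4), $|T_d|=2|T_d\cap T_b|\ge4$, so $b,b'$ is thick. Every other non-adjacent pair then has $b$ as a common neighbour and is thick as well. □

**Lemma 8.** *Let $T_c\subseteq T_o$ with $c\ne o$, and put $\alpha=g_c-g_o$. For some integer $n\ge1$, the set $T_o$ is a disjoint union of $c$-strings $\{x,x+\alpha,\dots,x+n\alpha\}$, along which $x_c$ increases from $0$ to $g_{oc}$.*

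*Proof.* If $x\in T_c$, then $x-\alpha=\sigma_o\sigma_cx\in T_o$. If $x\in T_o$ and $x_c<g_{oc}$, then $x+\alpha\in T_c$ by (F4). Applying the latter to a point of $T_o\setminus T_c$ shows that $\alpha_c>0$. Since $T$ is finite, subtracting $\alpha$ repeatedly ends at $x_c=0$, and adding it ends at $x_c=g_{oc}$. □

**Lemma 9.** *A non-rigid system with $T_o=T$ for some colour $o$ is uniform.*

*Proof.* We may assume that $|C|\ge3$. For $c\ne o$, let $\alpha^c$ and $n_c$ be as in Lemma 8. Put $Z_c=T\setminus T_c$ and

$$M_c=\{x\in T:x_c=g_{oc}\}=\sigma_oZ_c=Z_c+n_c\alpha^c.$$

Let $c,d\ne o$ be distinct. If $\alpha^c_d>0$, then $Z_d\subseteq Z_c$, since $\alpha^c$ cannot be subtracted from a point of $Z_d$. Applying $\sigma_o$ gives $M_d\subseteq M_c$, so $x_c$ increases along $d$-strings and $\alpha^d_c>0$. But then also $Z_c\subseteq Z_d$, which contradicts (F3).

If $\alpha^c_d<0$, then similarly $Z_d\subseteq M_c$ and $M_d\subseteq Z_c$. Hence $\alpha^d_c<0$, and both inclusions are equalities. It follows that $n_c\alpha^c=-n_d\alpha^d$. Since $|T|=(n_c+1)|Z_c|=(n_d+1)|Z_d|$, we get $n_c=n_d$ and $\alpha^d=-\alpha^c$. Call such colours partners. Each colour has at most one.

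If $c,d$ are not partners, then $g_{od}=g_{cd}=g_{oc}$. If they are partners, put $n=n_c$. Then

$$g_{cd}=(1-1/n)g_{od}=(1-1/n)g_{oc},\qquad g_{cc}=(1+1/n)g_{oc}.$$

So $g_{oc}=g_{od}$ if $n\ge2$. The same holds if there is a fourth colour, since it is a partner of neither. In the remaining case, $C=\{o,c,d\}$ and $n=1$. Then (F5) gives $x_o=(x_c+x_d)/2$, so $|T|=2$ and the system is rigid.

Thus all $g_{oc}$ with $c\ne o$ are equal. Dividing by their common value gives (2), with the partners as pairs. □

**Lemma 10.** *A non-rigid system in which three of the vectors $g_c$ are collinear is uniform.*

*Proof.* Let $g_o=\theta g_a+(1-\theta)g_b$ with $0<\theta<1$. By (F5), $T_o=T_a\cup T_b$. By Lemma 9, it suffices to show that $T_o=T$. If $a\not\sim b$, this follows from Lemma 7, so let $a\sim b$.

The $a$-strings and $b$-strings of $T_o$ run in opposite directions. A line contains at most one string of each kind, so the two decompositions coincide. Hence $x_a/g_{oa}+x_b/g_{ob}=1$ on $T_o$. Since $a\sim b$, the strings have at least three points.

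Suppose that some point outside $T_o$ lies in $T_d$. By Lemma 7, $d$ is adjacent to $a$ or $b$, and so to $o$. The $d$-edge at that point therefore ends at some $x\in T_o$ with $x_a=g_{da}$ and $x_b=g_{db}$. Any $y\in T_d\cap T_o$ has $y_a\le x_a$ and $y_b\le x_b$, and hence $y_a=x_a$. So the $d$-coordinate is positive at exactly one point of the string through $x$. This is impossible for an affine function on three or more collinear points. □

For a vector of variables $z\in\mathbb R^C$, define the linear and quadratic forms

$$\ell_c=\langle g_c,z\rangle,\qquad Q_c=\sum_{x\in T}\mu(x)x_c\,\langle2x-g_c,z\rangle^2,$$

and write $\partial_d=\partial/\partial z_d$. Since $|2x_d-g_{cd}|\le g_{cd}$ on $T_c$,

$$Q_c(e_d)=g_{cd}^2\quad\text{implies}\quad x_d\in\{0,g_{cd}\}\text{ on }T_c.\tag{5}$$

**Lemma 11.** *If $c\sim d$, then*

$$g_{cd}(Q_d-Q_c)=(\ell_c-\ell_d)\big(\partial_dQ_c+g_{cd}(\ell_c-\ell_d)\big).$$

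*Proof.* Put $X=\langle2x,z\rangle$ and $[F]=2\sum_x\mu(x)x_cx_dF(x)$, so that $[1]=g_{cd}$. Odd polynomials in $2x-g_c$ have mean zero under $\mu(x)x_c$. Applied to $(2x_d-g_{cd})(X-\ell_c)^2$ and to $X-\ell_c$, this gives

$$g_{cd}Q_c=[(X-\ell_c)^2],\qquad \partial_dQ_c=2[X-\ell_c].$$

Similarly, $g_{cd}Q_d=[(X-\ell_d)^2]$. The lemma follows from

$$(X-\ell_d)^2-(X-\ell_c)^2=(\ell_c-\ell_d)\big(2(X-\ell_c)+\ell_c-\ell_d\big).\qquad□$$

**In Lemmas 12–15, the system is not rigid and no three of the vectors $g_c$ are collinear.**

**Lemma 12.** *Let $D$ be a set of three pairwise adjacent colours, or let $D=C$ if there are four pairwise adjacent colours. There are a quadratic form $Q$, a linear form $L$ and a number $t$ such that $Q_c=Q+L\ell_c+t\ell_c^2$ for all $c\in D$. Put $\tau=3t+1$, $L_d=\partial_dL$ and $W_d=2L+(t-1)\ell_d$. Then, for adjacent $c,d\in D$,*

$$\partial_dQ_c=-g_{cd}\big(L+(t+1)\ell_c+(t-1)\ell_d\big),\tag{6}$$

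$$\partial_dQ+g_{cd}W_d+(L_d+\tau g_{cd})\ell_c=0.\tag{7}$$

*Proof.* By Lemma 11, $\ell_c-\ell_d$ divides $Q_c-Q_d$ whenever $c\sim d$. Let $1,2,3$ be pairwise adjacent, and write $Q_2-Q_1=(\ell_2-\ell_1)L'$. The form $Q_3-Q_1-(\ell_3-\ell_1)L'$ is divisible by the non-proportional forms $\ell_3-\ell_1$ and $\ell_3-\ell_2$. It is therefore $t$ times their product for some $t$. Put

$$R_c=Q_c-Q_1-(\ell_c-\ell_1)L'-t(\ell_c-\ell_1)(\ell_c-\ell_2).$$

Then $R_1=R_2=R_3=0$, and $\ell_c-\ell_d$ divides $R_c-R_d$ whenever $c\sim d$.

If $R$ vanishes at three neighbours of $c$, then the quadratic form $R_c$ has three pairwise non-proportional linear factors, so $R_c=0$. When $1,2,3$ are chosen among four pairwise adjacent colours, this applies first to the fourth. It then applies to every other colour, which by Lemma 7 is adjacent to at least three of the four.

Expanding $R_c=0$ gives the stated form of $Q_c$. Substituting it into the left side of Lemma 11 gives (6), and substituting it into (6) gives (7). □

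**Lemma 13.** *If four colours are pairwise adjacent, the system is uniform.*

*Proof.* Apply Lemma 12 with $D=C$ and fix a colour $d$. It has at least three neighbours. Suppose that $L_d+\tau g_{cd}\ne0$ for all of them. By (7), each has $\ell_c=-u\,\partial_dQ-vW_d$ for some $(u,v)$ on the line $L_du+\tau v=1$. Their vectors $g_c$ would then be collinear.

So some neighbour has $L_d+\tau g_{cd}=0$. Let $\gamma_d>0$ be its value of $g_{cd}$. Then $L_d=-\tau\gamma_d$ and $\partial_dQ=-\gamma_dW_d$, and (7) becomes

$$(g_{cd}-\gamma_d)(W_d+\tau\ell_c)=0\qquad\text{for all }c\sim d.$$

Call an ordered adjacent pair $(c,d)$ *special* if $g_{cd}\ne\gamma_d$. For such a pair,

$$2L+\tau\ell_c+(t-1)\ell_d=0.\tag{8}$$

We first exclude $t=1$. In that case $\tau=4$ and $\partial_dQ=L_dL/2$ for all $d$, so $Q=L^2/4$ and $Q_c=(\ell_c+L/2)^2$. Hence all vectors $2x-g_c$ with $x\in T_c$ are multiples of one vector. Take any $d\sim c$. If $(c,d)$ is special, then $Q_c=0$ by (8), so $|T_c|=1$. Otherwise $Q_c(e_d)=(g_{cd}-2\gamma_d)^2=g_{cd}^2$, and (5) gives $|T_c|\le2$. The system would be rigid, so $t\ne1$.

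If $\tau=0$, then $L=0$, and (8) shows that there are no special pairs. If $\tau\neq0$, then by (8) either entry of a special pair determines the other. If both $(c,d)$ and $(d,b)$ are special, then

$$\tau(\ell_c-\ell_d)+(t-1)(\ell_d-\ell_b)=0.$$

As no three vectors are collinear, this forces $b=c$ and $\tau=t-1$. In all cases, the unordered special pairs form a matching.

Adjacent colours that are not matched to each other have $\gamma_c=g_{cd}=\gamma_d$. Four pairwise adjacent colours remain connected when a matching is deleted, and every other colour has three neighbours among them. Hence all $\gamma_d$ equal one number $\gamma$.

It follows that if $(c,d)$ is special, then so is $(d,c)$. Then $\tau=t-1$, which means that $t=-1$ and $\tau=-2$. So $L_b=2\gamma$ for all $b$, and (8) reads $g_c+g_d=2\gamma\mathbf 1$.

If $c,c'$ are non-adjacent, they are flat. Then $g_{dc}=g_{cc}/2=\gamma$ for all $d\sim c$, and likewise for $c'$. So they lie in no special pair, and again $g_c+g_{c'}=2\gamma\mathbf 1$.

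Take the special pairs and the non-adjacent pairs as the blocks of size two, and divide by $\gamma$. This gives (2), where $s_c>0$ for pairs by (F3). □

**Lemma 14.** *Let $a,b,c$ be pairwise adjacent.*

*(a) If $g_{ac}=g_{bc}=\gamma\ne g_{ab}$, then $x_a+x_b=\gamma$ on $T_c$.*

*(b) If $C=\{a,b,c\}$, then $g_{ab},g_{ac},g_{bc}$ are not all different.*

*Proof.* Apply Lemma 12 to $D=\{a,b,c\}=\{i,j,k\}$. Call $k$ *uneven* if $g_{ik}\ne g_{jk}$. In that case, subtracting (7) for $(j,k)$ from (7) for $(i,k)$ gives

$$-2L=(t-1)\ell_k+\kappa_i\ell_i+\kappa_j\ell_j,\qquad \kappa_i=\frac{L_k+\tau g_{ik}}{g_{ik}-g_{jk}},\qquad\kappa_i+\kappa_j=\tau.$$

By (F5), the coefficients of $L$ in terms of $\ell_a,\ell_b,\ell_c$ are unique.

(a) Both $a$ and $b$ are uneven, so $-2L=(t-1)(\ell_a+\ell_b)+(2t+2)\ell_c$. By (6), $(\partial_a+\partial_b)Q_c=0$. Thus $Q_c(e_a+e_b)=0$, which is the assertion.

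(b) Suppose that all three colours are uneven. Then all three coefficients equal $t-1$, so $\tau=2(t-1)$. This gives $t=-3$ and $L=2(\ell_a+\ell_b+\ell_c)$. From $\kappa_i=-4$ we get $L_k=4(g_{ik}+g_{jk})$, and hence $g_{kk}=g_{ik}+g_{jk}$.

Now (6) reads $\partial_kQ_i=2g_{ik}(\ell_k-\ell_j)$, so $Q_i(e_k)=g_{ik}^2$. By (5), $x_k\in\{0,g_{ik}\}$ on $T_i$ for all $i\ne k$. Since $g_{ik}\ne g_{jk}$, no point has three positive coordinates. So $T_i\cap T_k$ is the single point with $x_i=x_k=g_{ik}$ and $x_j=0$. By (F2), every $i$-edge contains this point, and the system is rigid. □

**Lemma 15.** *If no four colours are pairwise adjacent and the system is not uniform, then it has three or four colours and a single orbit.*

*Proof.* We have $|C|\ge3$. By Lemma 7, $C$ consists of at most three parts, each a single colour or a non-adjacent pair, and colours in different parts are adjacent. For a flat colour $c$, put $\gamma_c=g_{cc}/2$. Adjacent flat colours satisfy $\gamma_c=g_{cd}=\gamma_d$. If two parts were pairs, all these values would agree, and the system would be uniform. Three cases remain, in which $c,c'$ denotes a non-adjacent pair.

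*Case 1: $C=\{a,c,c'\}$.* Put $\gamma=\gamma_c$, $\gamma'=\gamma_{c'}$ and $\delta=2g_{aa}-\gamma-\gamma'$. We have $\delta\ne0$, since otherwise $g_a=(g_c+g_{c'})/2$.

Starting in $T_c$, apply $\sigma_c,\sigma_a,\sigma_{c'},\sigma_a$ cyclically. Each full round adds $\delta$ to $x_a$, so the walk must stop. It can stop only when $\sigma_a$ is due at a point with $x_a=0$. There are at most two such points, $p\in T_c$ and $p'\in T_{c'}$.

If there is more than one orbit, then $p$ and $p'$ both exist and lie in different orbits. The walk from $p$ must then stop at $p$, which gives $\gamma\in\delta\mathbb Z$. By symmetry, $\gamma'\in\delta\mathbb Z$. Applying (F1) to $\sigma_cp$ and $\sigma_{c'}p'$ gives $\gamma,\gamma'<g_{aa}$, so $|\gamma-\gamma'|<\delta$. Hence $\gamma=\gamma'$ and the system is uniform, a contradiction.

*Case 2: $C=\{a,b,c\}$, pairwise adjacent.* By Lemma 14 and non-uniformity, we may assume that $g_{ac}=g_{bc}=\gamma\ne A$, where $A=g_{ab}$. Then $x_a+x_b=\gamma$ on $T_c$. The values of $x_a+x_b$ at the two ends of an $a$-edge add up to $g_{aa}+A$, and similarly for $b$. These two totals cannot both be $2\gamma$, as the system would be uniform with the pair $\{a,b\}$.

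Suppose that $g_{aa}+A=2\gamma\ne g_{bb}+A$. Then $x_a+x_b=\gamma$ on $T_a\cup T_c$. Every $b$-edge has one end outside this set, so its other end is $(A,\gamma-A,\gamma)$. By (F2), every edge of the system contains this point, which contradicts non-rigidity.

By symmetry, neither total is $2\gamma$. So every $a$-edge and every $b$-edge has exactly one end in $T_c$, and there $x_c=\gamma$. Every point of $T_c$ lies on such an edge. Hence $c$ is flat.

*Case 3: $C=\{a,b,c,c'\}$.* Put $A=g_{ab}$. If $\gamma_c=\gamma_{c'}=A$, the system is uniform. So we may assume that $\gamma=\gamma_c\ne A$. Again $c$ is flat, and $x_a+x_b=\gamma$ on $T_c$ by Lemma 14(a).

*End of Cases 2 and 3.* Suppose that there is more than one orbit. Identify each point of $T_c$ with its coordinate $y=x_b$, on which $\sigma_c$ acts by $y\mapsto\gamma-y$. By (F1) and (F4), we can add $g_b-g_a$ and remain in $T_c$ unless $y\in\{\gamma,A\}$. We can subtract it unless $y\in\{0,\gamma-A\}$.

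At least two values of $y$ occur, and $\{\gamma,A\}$ is not invariant under $\sigma_c$. So some addition is possible. It preserves $x_a+x_b$, whence $g_{aa}=g_{bb}=A+s$, with $s>0$ by (F3). The two moves change $y$ by $\pm s$.

In each orbit, the least value of $y$ is $0$ or $\gamma-A$, the greatest is $\gamma$ or $A$, and the two add up to $\gamma$. So there are exactly two orbits, one with extremes $0,\gamma$ and one with extremes $\gamma-A,A$. Stepping upwards in each shows that $\gamma$ and $2A-\gamma$ are multiples of $s$. Also $\gamma-A>0$, and $\gamma<g_{bb}=A+s$ by (F1). Thus $2(\gamma-A)$ is a multiple of $s$ strictly between $0$ and $2s$. It equals $s$, and so

$$g_{aa}+A=g_{bb}+A=2\gamma.$$

In Case 2 this has been excluded. In Case 3, $\sigma_a$ maps the point $y=A$ to a point of $T_{c'}$ with $(x_a,x_b)=(\gamma,0)$. So $\gamma_{c'}\ge\gamma>A$ by (F1), and Lemma 14(a), applied to $c'$, gives $\gamma_{c'}=\gamma$. The system is then uniform with the pairs $\{a,b\}$ and $\{c,c'\}$, a contradiction. □

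*Proof of Theorem 2.* The first assertion is part of Lemma 7. The second follows from Lemmas 10, 13 and 15. □

## B Proof of Theorem 3

We may assume that $T$ is a single orbit. The matrix (2) is symmetric, so by (P3) the sums $\sum_x\mu(x)x_c$ are equal for all $c$. After multiplying $\mu$ by a constant, (3) and (F1)–(F5) therefore apply.

To construct weights, we use the identity

$$j\binom nj=(n-j+1)\binom n{j-1},\tag{9}$$

which holds for real $n$. If a point occurs in both halves of a level or a shifted grid, we add its two weights, which preserves (P2).

**Lemma 16.** *If there are no pairs, the orbits are the levels and the shifted grids.*

*Proof.* Suppose first that $T_o=T$ for some $o$. By Lemma 8, each $n_c$ with $c\neq o$ is a positive integer, and $T$ is a union of strings with step $g_c-g_o=s_ce_c-s_oe_o$. So $T$ contains a set $P$ of the stated form, and $0<x_o<1+s_o$ on it by (F1).

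For any such $P$, the set $\sigma_oP$ has the same form, and $\sigma_cx=\sigma_o(x-g_c+g_o)$. Hence $P\cup\sigma_oP$ satisfies (P1) and is connected, so it is the whole orbit. To obtain weights, consider $x\in P$ with index $j$ and put $l=\sum j_c$. Give $x$ the weight $\rho_l\prod\binom{n_c}{j_c}$ and $\sigma_ox$ the weight $\rho'_l\prod\binom{n_c}{j_c}$. By (9), condition (P2) follows from

$$\rho_{l+1}=\rho'_l,\qquad \rho_l(\theta-s_ol)=\rho'_l(1+s_o-\theta+s_ol),$$

which can be solved recursively in positive numbers.

Now suppose that every coordinate vanishes somewhere on $T$. Applying (F4) at a point with $x_c=0$ gives $s_c>0$. Fix a point, and let $O_0$ and $O_1$ be the sets reached from it by walks of even and odd length. Within either set, points differ by integer combinations of the vectors $s_ce_c-s_de_d$. So $x_c$ has a constant residue modulo $s_c$ on each set, and the two residues add up to $1$. One of them is zero. Both are zero if and only if $n_c\in\mathbb Z$.

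Suppose that $n_c,n_d\notin\mathbb Z$, with $x_c\equiv0$ on $O_0$ and $x_d\equiv0$ on $O_1$. Every $x\in O_0$ then has $x_d>0$ and $x_c\ne1$, so $x_c<1$ by (F1). By (F4), we could add $g_c-g_d$ indefinitely, which is impossible.

After exchanging $O_0$ and $O_1$ if necessary, all points of $O_0$ thus have the form $(s_cj_c)_c$ with $j\in\mathbb N^C$. The sum $k=\sum j_c$ is constant and positive, and $j\in J_k$ by (F1). By (F4), one unit can be moved from $j_d$ to $j_c$ whenever $j_d>0$ and $j_c<n_c$. These moves connect $J_k$. If $n_c\notin\mathbb Z$ and $j_c<k$, then (F1) gives $j_c<n_c$, so another unit can be moved to $c$. We eventually reach $j_c=k$, which shows that $k<n_c+1$. Thus $k$ satisfies the stated conditions.

For any such $k$, each $i\in J_{k-1}$ has $i_c\le n_c$ for all $c$, with strict inequality for at least one $c$. Moreover, $i_c<n_c$ if and only if $i+e_c\in J_k$, and $\sigma_c$ then exchanges the points with indices $i$ and $i+e_c$. So the level satisfies (P1), is connected, and is the whole orbit. The weights $\prod\binom{n_c}{j_c}$ and $\prod\binom{n_c}{i_c}$ are positive and satisfy (P2) by (9). □

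**Lemma 17.** *If there is a pair, the orbits are the grids and half-grids.*

*Proof.* Let $\{c,c'\}$ be a pair, put $s=s_c$, and let $d$ be a third colour. Every reflection replaces $x_c+x_{c'}$ by $2-x_c-x_{c'}$. So this sum takes only the values $1\pm\eta$ on $T$, for some $\eta\ge0$.

Suppose that $\eta>0$. Among the points of $T_d$ with sum $1+\eta$, choose $x$ with $x_c$ maximal. By (F1), $x_c\le1$, so $x_{c'}>0$ and hence $x_c\le1-s$. If the last inequality were strict, (F4) would let us add $2s(e_c-e_{c'})$, contradicting maximality. So $y=\sigma_dx$ has $y_c=s$ and $y_{c'}=1-s-\eta$. Now (F4) lets us subtract $2s(e_c-e_{c'})$ from $y$, which produces a negative coordinate. Therefore $x_c+x_{c'}=1$ on $T$.

If $x_c>0$, then $(\sigma_cx)_c\le1$ gives $x_c\ge s$. If $x_c>s$, then (F4) lowers $x_c$ by $2s$. Hence $x_c\in s\mathbb N$. The same holds for $x_{c'}$, so $n_c$ is an integer.

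Let $d$ be a singleton with $s_d\ne0$. At every point, one of $x_c,x_{c'}$ is less than $1$, so (F4) replaces any positive $x_d$ by $x_d-s_d$. By finiteness, $s_d>0$ and $x_d\in s_d\mathbb N$. The value $1-x_d$ also occurs, so $n_d$ is an integer. If $s_o=0$, then $g_o=(g_c+g_{c'})/2$, and (F5) gives $x_o=1/2$. There is at most one such colour, because the vectors are distinct. Thus $T\subseteq\Gamma$.

Conversely, $\Gamma$ satisfies (P1). Describe its points by the counters $j_d=n_dx_d$ of the chosen colours. The weights $\prod\binom{n_d}{j_d}$ satisfy (P2) by (9).

It remains to find the components of $\Gamma$. Let $c$ be the chosen colour of a pair. Applying (F4) with one colour from this pair and one from another block, we can raise or lower any other counter by one within its range, while $j_c$ changes by one. Applying it with $c$ and $c'$, we can change $j_c$ by two within its range. So any two points with the same parity of $h$ are connected.

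A reflection $\sigma_d$ with $d\ne o$ sends $h$ to $N-h\pm1$, which preserves the parity exactly when $N$ is odd. If $o$ is present, applying (F4) with $o$ and $c$ changes $h$ by one. This gives the stated orbits. □

Lemmas 16 and 17 prove Theorem 3.

## C Proof of Theorem 5

Consider the profile system of $G$ together with any connected graph that shares an `lwl` colour with it, possibly a copy of $G$. We show that this system is rigid. The assertion about edges then follows from Lemma 1(b). The assertion about graphs follows in turn, since the number of nodes of a `wl` colour is the number of edge ends of that colour divided by their degree.

Under condition (b), rigidity follows from Theorem 2. An edge and its neighbours carry at most $2\Delta-1$ colours, which justifies the bound $2\Delta$.

Assume condition (a), and suppose that the system is not rigid. By Lemma 1(a), each point has a label, and each set $T_b$ contains at most two labels. If it contains two, it splits into two *sides* that are exchanged by $\sigma_b$. Since $G$ is connected, there are three distinct labels $p,q,r$ and colours $c,d$ with label sets $\{p,q\}$ and $\{p,r\}$.

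Suppose that $c\sim d$. By (F2), $T_c\cap T_d$ is the $p$-side of both sets. If two of its points differed in a coordinate $b$, then so would their images under $\sigma_c$ and under $\sigma_d$, and $T_b$ would contain three labels. So $|T_c|=|T_d|=2$. Now take $b$ with $|T_b|\ge3$. By Lemma 7 it is adjacent to one of $c,d$, say $d$. By (F2), $|T_b\cap T_d|\ge2$, so $T_d\subseteq T_b$. Then $b\sim c$, and likewise $T_c\subseteq T_b$. Again $T_b$ contains three labels, a contradiction.

Suppose that $c\not\sim d$. By Lemma 7, every edge of a third colour $a$ joins $T_c$ to $T_d$. The set $T_a$ cannot meet both sides of $T_c$. Otherwise its label set would be $\{p,q\}$, and an $a$-edge from the $p$-side of $T_c$ would end at a point of $T_d$ labelled $q$.

By Lemma 7 and (4), some third colour $b$ has two distinct points $x,y\in T_b\cap T_c$. They lie on the same side of $T_c$. Since $c$ is flat, they differ in a coordinate $a\notin\{c,d\}$, and so do $\sigma_cx$ and $\sigma_cy$. Hence $T_a$ meets both sides of $T_c$, a contradiction. □
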